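# Interpolation Is Necessary: Lower Bounds for Convex Regularizers in Extreme Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularized quantile regression fits some samples exactly. Their number has been proposed as the measure of its sample complexity, with an upper bound in terms of Gaussian width. We prove a converse for Gaussian designs and every convex regularizer of the slopes that is fixed before the data are seen. Let $d\le n$ be the squared Gaussian width of a set of structured directions. If the estimator at level $\tau\le 1/2$ can return arbitrarily large slopes in these directions, then for most designs it interpolates at least $cd/\log(en/d)-n\tau$ samples, whatever the responses. At extreme quantiles it also cannot adapt to the amount of structure. With uniform noise and $B(1+n\tau)\le cd$, an error below $cd/(Bn)$ at even one parameter forces an error above $ce^{cB}d/n$ at some structured parameter. Both bounds are attained up to constants, in explicit ranges, for sparse, group sparse and low rank slopes. The matching upper bounds use a smaller penalty than the customary one, which can have unbounded risk at these quantiles.

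## 1 Introduction

Norm regularization allows a structured parameter to be estimated from far fewer samples than it has coordinates, and Gaussian widths describe how many are needed (Chandrasekaran et al., 2012; Banerjee et al., 2014). Part of its appeal is that the penalty need not know how much structure is present. One Lasso penalty is nearly optimal at all sparsity levels (Bickel et al., 2009). The same is true of $l_1$ regularized quantile regression at central quantiles (Belloni & Chernozhukov, 2011).

In this paper we study all estimators of the form

$$
\hat\theta=(\hat a,\hat\beta)\in\operatorname*{argmin}_{a\in\mathbb R,\ \beta\in\mathbb R^p}\ \mathcal L(a,\beta)+h(\beta),\qquad
\mathcal L(a,\beta)=\frac1n\sum_{i=1}^n\rho_\tau(y_i-a-\langle z_i,\beta\rangle), \tag{1}
$$

where $\rho_\tau(t)=\tau t+(-t)_+$ and $h$ is convex. We write $\hat\nu$ for the number of samples with zero residual.

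Sivakumar & Banerjee (2017) treat $h=\lambda R$ for a norm $R$, and single out the Number of InterPolated Samples (NIPS) as the quantity that decides whether the estimator works. They state an upper bound on it of order $\bar\nu$, the squared product of a compatibility constant and a Gaussian width. For $k$-sparse vectors, $\bar\nu\asymp k\log p$. They also state an error bound of order $\sqrt{\tau(1-\tau)\bar\nu/n}$, under a sample size condition that does not involve $\tau$. One may ask whether a better regularizer could interpolate less, and how far into the tails such guarantees extend. We answer both questions for Gaussian designs. Below, $d\le n$ is the squared Gaussian width of the structured unit vectors.

First, interpolation cannot be avoided. Every fixed convex regularizer that lets large structured slopes through has $\hat\nu+n\tau\gtrsim d/\log(en/d)$ for all response vectors (Theorem 3.1). Under uniform noise, the logarithm disappears for regularizers that attain the optimal error $d/n$ (Theorem 3.2). So when $n\tau\ll k\log(ep/k)$, a rate-optimal fit of a $k$-sparse vector selects at least of order $k\log(ep/k)$ variables.

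Second, adaptation fails when $n\tau\ll d$. Under uniform noise, a fixed regularizer that is rate-optimal on the structure has error at least of order $d/n$ at every parameter, including zero. Gaining a factor $B$ at one parameter costs a factor exponential in $B$ at another (Theorem 4.4). A related bound holds for all log-concave noise (Theorem 4.5).

Third, the interpolation bounds and the exponential trade-off are sharp (Corollary 3). For any norm, subGaussian design and conditional density bounded below on its interval of support, a modified penalty gives error $O(\sqrt{\tau\bar\nu/n}+\bar\nu/n)$ at every $\tau\le 1/2$ once $n\gtrsim\bar\nu$ (Theorem 4.2).

Earlier non-asymptotic analyses give upper bounds designed for central quantiles (Belloni & Chernozhukov, 2011; Alquier et al., 2019). Extreme regression quantiles are well understood in fixed dimension (Smith, 1994; Chernozhukov, 2005). High-dimensional tail methods need many tail observations and extrapolate beyond them (Tang et al., 2024; Engelke et al., 2026). Our results allow even $n\tau<1$. For uniform noise, Yi & Neykov (2024) prove minimax lower bounds of order $p/n$ and analyze a penalized Chebyshev estimator. Li & Zhu (2008) interpret $\hat\nu$ as degrees of freedom, and Bai et al. (2021) find a coverage bias of order $p/n$ in unpenalized quantile regression.

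The closest lower bounds for general convex penalties concern the squared loss (Bellec, 2018; Celentano & Montanari, 2022). We take from Bellec the idea of playing the behavior at very large signals against the tendency to fit noise. The idea of using Gaussian width to move the samples with the smallest offsets appears in Dirksen et al. (2022), for hyperplane tessellations.

Section 2 fixes the setting. Section 3 bounds the number of interpolated samples, Section 4 treats the estimation error, and Section 5 concludes. All proofs are in the appendix.

## 2 Background and Preliminaries

**Problem formulation:** We observe $n$ independent copies of $(z,y)\in\mathbb R^p\times\mathbb R$. We put $x=(1,z)$ and let $Z$ have rows $z_i$. We take $\tau\le1/2$; upper quantiles follow by changing the sign of $y$.

A *regularizer* is a convex function $h:\mathbb R^p\to\mathbb R$. It may depend on $n$, $p$ and $\tau$, but not on the data. The intercept is unpenalized. If (1) has several minimizers, $\hat\beta$ is the optimal slope of least Euclidean norm. We write $\mathrm{err}=\|\hat\theta-\theta^*\|_2$, and $\mathrm{err}=\infty$ if there is no minimizer.

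**Models:** The upper bounds use the following assumption.

> **(S)** The vector $z$ is centered and isotropic, with $\|\langle z,u\rangle\|_{\psi_2}\le L\|u\|_2$ for all $u$. The conditional quantile function $Q(\cdot\mid z)$ of $y$ is $(1/\underline f)$-Lipschitz on $(0,1)$, and $Q(\tau\mid z)=\langle x,\theta^*\rangle$.

The Lipschitz condition holds when the conditional law is carried by an interval on which its density is at least $\underline f$.

The lower bounds use the *Gaussian design* $z\sim N(0,I_p)$. In the *Gaussian location model*, moreover, $y=\langle z,\beta^*\rangle+\xi$ with $\xi$ independent of $z$. Then $\theta^*=(a^*,\beta^*)$, where $a^*$ is the $\tau$th quantile of $\xi$. The *uniform model* is the case $\xi\sim\mathrm{Unif}[0,1]$. It satisfies (S) with $\underline f=1$ and $a^*=\tau$, and all its conditional quantiles are linear.

Constants $c,C>0$ may change from line to line. They are absolute, except for a dependence on $L$ under (S).

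**Gaussian width and structure:** For a bounded set $T$, let $w(T)=E\sup_{u\in T}\langle g,u\rangle$ with $g$ standard Gaussian. A *structure* is a nonempty compact set $A=-A$ of unit vectors in $\mathbb R^p$. The structured slopes form the cone $\mathbb RA$, and

$$d=w^2(A).$$

**Norms:** Let $R$ be a norm with unit ball $\Omega_R$, and let $\phi=\sup_{u\in\Omega_R}\|u\|_2$. The compatibility constant $\Psi(\beta^*)$ is the least nonnegative number such that $R(\Delta)\le\Psi(\beta^*)\|\Delta\|_2$ on the error set

$$\{\Delta:R(\beta^*+\Delta)\le R(\beta^*)+R(\Delta)/2\}.$$

Given a tuning value $\Psi\ge1/\phi$ and a confidence parameter $\zeta\ge1$, set

$$W=w(\Omega_R)+\zeta\phi,\qquad \bar\nu=\Psi^2W^2\ge\zeta^2.$$

We use three standard examples (Negahban et al., 2012; Chandrasekaran et al., 2012).

| Slopes of size at most $k$ | Norm | $\zeta^2$ |
|---|---|---|
| At most $k\le\sqrt p$ nonzero entries | $l_1$ | $\log p$ |
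| At most $k\le\sqrt N$ active groups among $N$ disjoint groups of size $l$ | $l_1/l_2$ | $l+\log N$ |
| $p_1\times p_2$ matrices of rank at most $k\le\min(p_1,p_2)$ | nuclear | $p_1+p_2$ |

In each, $\phi=1$, $W\asymp\zeta$ and $d\asymp k\zeta^2$. Slopes of size at most $k$ have $\Psi(\beta^*)\le6\sqrt k$.

## 3 Number of InterPolated Samples (NIPS)

A regularizer that always returns $\hat\beta=0$ interpolates very little, so a lower bound must exclude it. We say that $h$ *admits* $A$ if, for each $u\in A$, the following holds with probability at least $1/2$ over $Z$: some sequence of response vectors has fitted slopes with $\|\hat\beta_j\|_2\to\infty$ and $\hat\beta_j/\|\hat\beta_j\|_2\to u$.

This requirement is weak. Suppose that in some Gaussian location model the error is below a fixed finite bound with probability at least $1/2$ at each $\beta^*\in\mathbb RA$. Taking $\beta^*=ju$ and applying the reverse Fatou lemma shows that $h$ admits $A$.

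**Theorem 3.1** *Let the design be Gaussian, let $C\le d\le n$, and let $h$ admit $A$. With probability at least $0.9$, for all $y\in\mathbb R^n$ and all minimizers of (1),*

$$\hat\nu+n\tau\ \ge\ \frac{c\,d}{\log(en/d)}.$$

The reason lies in the optimality conditions. They provide a probability vector $q$, carried by the samples on or below the fit, such that $\tau(\bar z-Z^Tq)$ is a subgradient of $h$. Here $\bar z$ is the mean row of $Z$. The largest correlation of $Z^Tq$ with $A$ is about $\sqrt d\,\|q\|_2$. A regularizer that admits $A$ has no large subgradient in these directions, so $q$ must be spread over nearly $d$ samples. At most $n\tau$ of them lie strictly below the fit.

For accurate regularizers the logarithm can be removed. For $K\ge2$, call $h$ *$K$-accurate* on $A$ if, in the uniform model, $P(\mathrm{err}\le Kd/n)\ge0.9$ at every $\beta^*\in\mathbb RA$.

**Theorem 3.2** *Let $C\le d\le n$ and $n\tau\le d$, and let $h$ be $K$-accurate on $A$. In the uniform model, at every $\beta^*\in\mathbb RA$, with probability at least $0.8$,*

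$$\hat\nu+n\tau\ \ge\ \frac{c\,d}{\log K}.$$

**Corollary 1** *In Theorem 3.2, let $A$ be the $k$-sparse unit vectors and suppose $n\tau\log K\le cd$. With probability at least $0.8$,*

$$\|\hat\beta\|_0+1\ \ge\ \hat\nu\ \ge\ \frac{c\,k\log(ep/k)}{\log K}.$$

Thus most selected variables are false when $K$ is bounded and $p/k$ is large. This holds for the $l_1$, $k$-support and OWL norms alike, whenever they are accurate.

## 4 Structured Quantile Regression at Extreme Quantiles

We first show that the customary penalty is too large in the tails, and give a penalty that works at every level. The new penalty depends on the amount of structure. We then show that no fixed convex regularizer can avoid this dependence.

### 4.1 Regularization Parameter

The customary rule makes $\lambda$ dominate the dual norm of the score. For the $l_1$ norm, Sivakumar & Banerjee (2017) require $\lambda\ge\lambda_0=c_1\sqrt{\tau(1-\tau)\log p/n}$. Let $\gamma_\tau$ be the standard normal density at its $\tau$th quantile.

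**Proposition 4.1** *In the uniform model, let $\beta^*$ have $k$ nonzero entries, all equal. Let $h=\lambda\|\cdot\|_1$ with $\lambda\ge\lambda_0>0$. Then*

$$E\|\hat\beta-\beta^*\|_2\ \ge\ \Big(1-\frac{\gamma_\tau}{\lambda_0\sqrt k}\Big)\|\beta^*\|_2-\frac{\tau}{2\lambda_0\sqrt k}.$$

The customary rule therefore has unbounded risk over $k$-sparse slopes unless

$$n\ \ge\ c_1^2\,\frac{\tau(1-\tau)}{\gamma_\tau^2}\,k\log p .$$

The middle factor is $\pi/2$ at the median and is asymptotic to $1/(2\tau\log(1/\tau))$ as $\tau\to0$.

### 4.2 Recovery Bounds

A sample complexity free of $\tau$ is restored by capping $\lambda$ at a small multiple of $\tau/\Psi$.

**Theorem 4.2** *Assume (S). There are $C_1,C_2$, depending only on $L$, with the following property. Let $n\ge4C_1\bar\nu$ and $h=\lambda R$, where*

$$\lambda=\frac{C_2\,\tau W}{\sqrt{\max(n\tau,\ C_1\bar\nu)}}. \tag{2}$$

*(i) If $\Psi(\beta^*)\le\Psi$, then with probability at least $1-Ce^{-c\zeta^2}$,*

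$$\mathrm{err}\le\frac C{\underline f}\Big(\sqrt{\frac{\tau\bar\nu}n}+\frac{\bar\nu}n\Big).$$

*(ii) Let the design be Gaussian, $n\tau\le C_1\bar\nu$, $B\ge1$ and $n\ge e^{CB}\bar\nu$. If $\Psi(\beta^*)\le\sqrt B\,\Psi$, then $\mathrm{err}\le e^{CB}\bar\nu/(\underline f n)$ with the same probability.*

*(iii) In the uniform model, if $n\tau\le C_1\bar\nu$ and $\Psi(\beta^*)\le\Psi$, then $\hat\nu\le C\bar\nu$ with probability at least $0.99-Ce^{-c\zeta^2}$.*

When $n\tau\ll\bar\nu$, the penalty (2) is of order $\sqrt{n\tau/\bar\nu}$ times the customary one, so the usual argument through the error set is unavailable. The proof replaces the score, whose negative part is carried by about $n\tau$ samples, with weights spread over about $\bar\nu$ samples. Doing so costs the term $\bar\nu/n$. In our examples no estimator can avoid this term.

**Proposition 4.3** *Suppose $A$ contains $J\ge16$ points at mutual distance at least $1/2$. In the uniform model, every estimator has error at least $\log J/(40n)$ with probability at least $1/2$ at some $\beta^*\in\mathbb RA$.*

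Standard packings give $\log J\asymp d$ in the three examples. Hence $d/n$ is the minimax rate there when $n\tau\le d\le cn$. In particular, a bound $C\sqrt{\tau(1-\tau)\bar\nu/n}$ cannot hold with $C$ independent of $\tau$.

### 4.3 Limits of Adaptation

If $n\tau\ge C_1\bar\nu$, the penalty (2) does not involve $\Psi$, and simpler slopes are automatically estimated better. The next theorem shows that every convex regularizer loses this property further into the tail.

**Theorem 4.4** *In the uniform model, let $d\le n$, $B\ge1$ and $B(1+n\tau)\le cd$. Every regularizer satisfies at least one of the following.*

*(a) At every $\beta^*\in\mathbb R^p$, with probability at least $0.9$, $\ \mathrm{err}>c\,d/(Bn)$.*

*(b) At some $\beta^*\in\mathbb RA$, with probability at least $0.9$, $\ \mathrm{err}>c\,e^{B/128}\,d/n$.*

For intuition, let $\tau\Lambda$ be the largest asymptotic slope of $h$ along $A$. Raising the fit by $\epsilon$ gains $\tau\epsilon$, but about $n\epsilon$ samples are in the way, with violations of Euclidean norm $\sqrt{n\epsilon^3}$. A slope perturbation in $r\operatorname{conv}(A)$ absorbs a violation of norm $r\sqrt d$ at cost at most $\tau\Lambda r$. The fit therefore rises until $\epsilon\approx d/(n\Lambda^2)$. If $\Lambda$ is large, it pays instead to shrink a large true slope and lower the intercept. Only a fraction $e^{-c\Lambda^2}$ of the nearby samples obstructs that move.

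**Corollary 2** *Let $h$ be $K$-accurate on $A$, with $d\le n$ and $(1+n\tau)\log K\le cd$. In the uniform model, at every $\beta^*\in\mathbb R^p$, with probability at least $0.9$, $\ \mathrm{err}\ge cd/(n\log K)$.*

For example, let $n\tau\le\log p$ and let $k\le\sqrt p$ be large. A regularizer that is rate-optimal for $k$-sparse slopes has error of order at least $k\log p/n$ at $1$-sparse slopes, where $\log p/n$ is attainable.

**Corollary 3** *Take any of the three examples, with $\zeta\ge C$. Let $1\le B\le k$, $Bn\tau\le cd$ and $n\ge e^{CB}d$. Use (2) with $\Psi=6\sqrt{k/B}$. In the uniform model, at each of the slopes below and with probability at least $0.9$:*

- *if $\beta^*$ has size at most $k/B$, then $\mathrm{err}\le Cd/(Bn)$ and $\hat\nu+n\tau\le Cd/B$;*
- *if $\beta^*$ has size at most $k$, then $\mathrm{err}\le e^{CB}d/n$.*

In these ranges, Theorem 4.4 is sharp up to its constants, including the one in the exponent. Taking $K=e^{CB}$ shows that Theorem 3.2 is sharp. Taking $B=c\log(n/d)$ shows that the logarithm in Theorem 3.1 is needed.

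The obstruction is not confined to bounded noise.

**Theorem 4.5** *In the Gaussian location model, let $\xi$ have a log-concave density $f$. Let $h$ admit $A$, with $d\le n$ and $(1+n\tau)\log(en/d)\le cd$. At every $\beta^*\in\mathbb R^p$, with probability at least $0.9$, $\ \mathrm{err}>\tau/f(a^*)$.*

This exceeds the usual scale $\sqrt{\tau/n}/f(a^*)$ of a sample quantile by the factor $\sqrt{n\tau}$.

It is essential that $h$ be fixed in advance. Suppose $\underline f$ and $L$ are known. Compute the estimators $\hat\theta_k$ of Theorem 4.2(i) over a dyadic grid of sizes, with error bounds $\epsilon_k$. Following Lepski (1991), select the least $k$ such that $\|\hat\theta_k-\hat\theta_{k'}\|_2\le2\epsilon_{k'}$ for all larger $k'$. Let $k_0$ be the true size rounded up to the grid. If the bounds hold for all $k'\ge k_0$, then $k_0$ qualifies, and the selected estimator has error at most $3\epsilon_{k_0}$.

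## 5 Conclusions

For Gaussian designs, regularized quantile regression changes character when the expected number of tail samples falls well below the squared Gaussian width of the structure. From there on, any fixed convex regularizer that recovers the structure must make up the shortfall, up to a logarithm, with interpolated samples. Under uniform noise, the order $\bar\nu$ proposed by Sivakumar & Banerjee (2017) is exactly what a rate-optimal regularizer needs in the standard examples, and such a regularizer does no better on simpler slopes. Our lower bounds concern the quantile loss with a free intercept. We make no claim about other losses or about non-Gaussian designs.

## A Tools

**Gordon's inequality** (Gordon, 1985; Thrampoulidis et al., 2015). Let $Z\in\mathbb R^{n\times p}$, $g\in\mathbb R^n$ and $g'\in\mathbb R^p$ have independent standard normal entries. Let $q$ and $u$ range over compact sets, and let $F$ be continuous. Then

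$$P\Big(\min_q\max_u\,[q^TZu+F(q,u)]<0\Big)\le2P\Big(\min_q\max_u\,[\|q\|_2\langle g',u\rangle+\|u\|_2\langle g,q\rangle+F(q,u)]\le0\Big).$$

**Talagrand's comparison** (Talagrand, 2014, Chapter 2). Let $T$ be a bounded Euclidean set containing $0$. If a continuous process has $Y_0=0$ and $\|Y_\delta-Y_{\delta'}\|_{\psi_2}\le\sigma\|\delta-\delta'\|_2$, then with probability at least $1-2e^{-\zeta^2}$,

$$\sup_T|Y_\delta|\le C\sigma\big(w(T)+\zeta\sup_T\|\delta\|_2\big).$$

Under (S), let $f_i$ be deterministic $\kappa_i$-Lipschitz functions. The centered sum below has independent summands, whose increments have $\psi_2$ norm at most $C\kappa_i\|\delta-\delta'\|_2$. Hence, with the same probability,

$$\sup_{\delta\in T}\Big|\sum_i\big[f_i(\langle x_i,\delta\rangle)-Ef_i(\langle x,\delta\rangle)\big]\Big|\le C\|\kappa\|_2\big(w(T)+\zeta\sup_T\|\delta\|_2\big). \tag{3}$$

**Elementary bounds.** Throughout, $G$ is a standard normal variable independent of $\xi$. For $s\ge0$, $t\in\mathbb R$ and uniform $\xi$,

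$$E(|G|-s)_+^j\le e^{-s^2/2}E|G|^j,\qquad E(t-\xi)_+^2\le t_+^3/3. \tag{4}$$

## B Proofs of the Lower Bounds

Here the design is Gaussian. In B.1–B.3 we have $C\le d\le n$, which the hypotheses of each theorem imply.

### B.1 Dual weights

At a minimizer of (1), the subgradient conditions give numbers $\pi_i\in[0,1]$ with

$$\sum_i\pi_i=n\tau,\qquad \frac1n\sum_i(\tau-\pi_i)z_i\in\partial h(\hat\beta).$$

They equal $1$ at negative residuals and $0$ at positive residuals. Put $q=\pi/(n\tau)$. This is a probability vector carried by the samples on or below the fit, and at most $n\tau$ residuals are negative. By Cauchy–Schwarz,

$$\hat\nu+n\tau\ge\|q\|_2^{-2},\qquad v:=\tau(\bar z-Z^Tq)\in\partial h(\hat\beta). \tag{5}$$

As $T\to\infty$, the quotient $(h(\beta+Tu)-h(\beta))/T$ increases to a limit $h_\infty(u)\le\infty$ that does not depend on $\beta$ (Rockafellar, 1970, Theorem 8.5). Every subgradient satisfies $\langle v,u\rangle\le h_\infty(u)$. Define

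$$\Lambda=\tau^{-1}\sup_{u\in A}h_\infty(u)\in[0,\infty].$$

Let $E_0$ be the event $\max_{u\in A}\langle\bar z,u\rangle\le2$. This maximum has mean $\sqrt{d/n}\le1$, and variance at most $1/n$ by the Gaussian Poincaré inequality. So $P(E_0^c)\le1/n$. Since $A=-A$, on $E_0$ every vector $q$ in (5) satisfies

$$\max_{u\in A}\langle q,Zu\rangle\le\Lambda+2. \tag{6}$$

**Lemma B.1** *Let $\xi_1,\dots,\xi_n$ be i.i.d. and independent of $Z$, possibly identically zero. Fix $b\in\mathbb R^p$, $r>0$, $\sigma\ge\|b\|_2+r$ and $t\in\mathbb R$. Outside an event of probability at most*

$$\frac{32}{r^2d}\Big[\sigma^2+nE(t+\sigma|G|-\xi_1)_+^2\Big],$$

*every probability vector $q$ satisfies*

$$\langle q,\xi-Zb\rangle+r\max_{u\in A}\langle q,Zu\rangle\ \ge\ t+\tfrac12r\sqrt d\,\|q\|_2. \tag{7}$$

*Proof.* Condition on $\xi$. Apply Gordon's inequality to the probability simplex and the set $rA-b$, with $F=\langle q,\xi\rangle-t-\frac12r\sqrt d\|q\|_2$. Put

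$$H=\max_{u\in rA-b}\langle g',u\rangle,\qquad V^2=\sum_i(t+\sigma|g_i|-\xi_i)_+^2.$$

Points of $rA-b$ have norm at most $\sigma$. So, for each $q$, the inner maximum on the right side of Gordon's inequality is at least

$$\|q\|_2\big(H-\tfrac12r\sqrt d\big)-\sum_iq_i(t+\sigma|g_i|-\xi_i)\ \ge\ \|q\|_2\big(H-\tfrac12r\sqrt d-V\big).$$

The minimum over $q$ is positive unless $H\le\frac34r\sqrt d$ or $V\ge\frac14r\sqrt d$. We have $EH=r\sqrt d$ and $\operatorname{Var}H\le\sigma^2$. Integrate over $\xi$, and apply Chebyshev's inequality to $H$ and Markov's inequality to $V^2$. ∎

### B.2 Proof of Theorem 3.1

Let $\ell=\log(en/d)$. Consider Lemma B.1 with $\xi=0$, $r=1$, $\sigma=3$ and $t=-C'\sqrt\ell$. By (4), its failure probability is at most

$$\frac{288}{d}+288\,\frac nd\,e^{-C'^2\ell/18}\le0.05$$

when $C'$ and $d$ are large. This applies to any fixed $b$ with $\|b\|_2\le2$.

We first show that

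$$h\text{ admits }A\quad\Longrightarrow\quad\Lambda\le C\sqrt\ell. \tag{8}$$

Fix $u\in A$ and a design with fitted slopes $\hat\beta_j=T_ju_j$, where $T_j\to\infty$ and $u_j\to u$. Let $q_j,v_j$ be as in (5), and pass to a subsequence with $q_j\to q$. For $0<T\le T_j$, convexity gives

$$\langle v_j,u_j\rangle\ge\frac{h(T_ju_j)-h(0)}{T_j}\ge\frac{h(Tu_j)-h(0)}T.$$

Letting $j\to\infty$ and then $T\to\infty$, we obtain

$$h_\infty(u)/\tau\le\langle\bar z-Z^Tq,u\rangle\le2\|Zu\|_\infty.$$

This holds with probability at least $1/2$, and the law of $Zu$ does not depend on $u$. Hence $\Lambda<\infty$.

Now choose $u$ with $h_\infty(u)/\tau\ge\Lambda-1$. With positive probability, the preceding event, $E_0$, and (7) with $b=-2u$ all hold. The limit $q$ then satisfies (6) and $\langle q,Zu\rangle\le3-\Lambda$. So (7) gives

$$2(3-\Lambda)+\Lambda+2\ge-C'\sqrt\ell,$$

which proves (8).

Finally, $E_0$ and (7) with $b=0$ hold together with probability at least $0.9$. Neither event involves $y$. On them, every $q$ in (5) satisfies

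$$\tfrac12\sqrt d\,\|q\|_2\le\Lambda+2+C'\sqrt\ell\le C\sqrt\ell.$$

The first part of (5) completes the proof. ∎

### B.3 Proofs of Theorems 3.2, 4.4 and 4.5

Work in the Gaussian location model and write $\Delta=\hat\beta-\beta^*$. For $\epsilon>0$, let $\Delta^\circ$ be a deterministic minimizer of $h(\beta^*+\cdot)$ over the closed Euclidean ball of radius $\epsilon$.

**Lemma B.2** *Outside an event of probability at most $4/n$, $\ \mathrm{err}\le\epsilon$ implies*

$$\langle q,\xi-Z\Delta^\circ\rangle\le a^*+2\epsilon.$$

*Proof.* On the support of $q$ we have $\xi_i\le\hat a+\langle z_i,\Delta\rangle$. By (5),

$$\langle q,\xi-Z\Delta^\circ\rangle\le\hat a+\langle\bar z,\Delta-\Delta^\circ\rangle-\tau^{-1}\langle v,\Delta-\Delta^\circ\rangle.$$

If $\mathrm{err}\le\epsilon$, then $\hat a\le a^*+\epsilon$ and

$$\langle v,\Delta-\Delta^\circ\rangle\ge h(\hat\beta)-h(\beta^*+\Delta^\circ)\ge0.$$

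It remains to bound the middle term. After minimizing over the intercept, the objective equals

$$\min_a\frac1n\sum_i\rho_\tau\big(\xi_i-a-\langle z_i-\bar z,\beta-\beta^*\rangle\big)+h(\beta).$$

So $\Delta$ is a function of $\xi$ and the centered rows, and these are independent of $\bar z\sim N(0,I_p/n)$. Given $\Delta$ with $\|\Delta\|_2\le\epsilon$, the middle term is centered and has variance at most $4\epsilon^2/n$. It exceeds $\epsilon$ with probability at most $4/n$. ∎

**Lemma B.3** *(i) If $\Lambda<\infty$, then at every $\beta^*$ and for every $\epsilon>0$,*

$$P(\mathrm{err}\le\epsilon)\le\frac5n+\frac{32(\Lambda+2)^2}d\Big[4+\frac n{\epsilon^2}E(a^*+3\epsilon+2\epsilon|G|-\xi_1)_+^2\Big]. \tag{9}$$

*(ii) In the uniform model, for every $\epsilon\ge\tau$ there is $\beta^*\in\mathbb RA$ with*

$$P(\mathrm{err}\le\epsilon)\le\frac Cd\big(1+n\epsilon\,e^{-\Lambda^2/128}\big). \tag{10}$$

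*Proof.* (i) Use Lemma B.1 with $b=\Delta^\circ$, $r=\epsilon/(\Lambda+2)$, $\sigma=2\epsilon$ and $t=a^*+3\epsilon$. Suppose $\mathrm{err}\le\epsilon$. Outside events of total probability $5/n$, Lemma B.2 and (6) bound the left side of (7) by $t$. Thus (7) fails, which gives (9).

(ii) Take a real $\Lambda'<\Lambda$ and $u\in A$ with $h_\infty(u)>\tau\Lambda'$. The open sets

$$\{\Delta: h(Tu+\Delta)-h(\Delta)>T\tau\Lambda'\}$$

increase with $T$ and cover $\mathbb R^p$. By compactness, one of them contains the ball of radius $\epsilon$. Fix this $T$ and set $\beta^*=Tu$. If $\mathrm{err}\le\epsilon$, the subgradient inequality gives

$$\langle\bar z-Z^Tq,u\rangle\ge\frac{h(Tu+\Delta)-h(\Delta)}{T\tau}>\Lambda'. \tag{11}$$

If $\Lambda=\infty$, choose $\Lambda'$ so large that $P(2\|Zu\|_\infty>\Lambda')\le1/n$. Then (11) proves (10).

Otherwise take $\Lambda'=\Lambda-1$, so that $\langle q,Zu\rangle\le3-\Lambda$ on $E_0$. Use Lemma B.1 with

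$$b=\Delta^\circ-2\epsilon u,\qquad r=\epsilon,\qquad\sigma=4\epsilon,\qquad t=(11-\Lambda)\epsilon.$$

Suppose $\mathrm{err}\le\epsilon$, and recall $a^*=\tau\le\epsilon$. Outside events of total probability $5/n$, the left side of (7) is at most

$$3\epsilon+2\epsilon(3-\Lambda)+\epsilon(\Lambda+2)=t,$$

so (7) fails. For $\Lambda\ge22$ we have $t\le-\Lambda\epsilon/2$, and (4) yields

$$E(t+4\epsilon|G|-\xi_1)_+^2\le\tfrac{64}3\epsilon^3E(|G|-\Lambda/8)_+^3\le C\epsilon^3e^{-\Lambda^2/128}.$$

For $\Lambda<22$ the final bound holds with a larger $C$. Lemma B.1 now gives (10). ∎

*Proof of Theorem 4.4.* Suppose $\Lambda^2\le B$, and put $\epsilon=cd/(Bn)\ge\tau$. By (4), the expectation in (9) is at most $C\epsilon^3$. Hence at every $\beta^*$,

$$P(\mathrm{err}\le\epsilon)\le CB(1+n\epsilon)/d\le2Cc.$$

Suppose instead $\Lambda^2>B$, and put $\epsilon=ce^{B/128}d/n\ge\tau$. The right side of (10) is at most $C/d+Cc\le2Cc$. Choose $c$ so that $2Cc\le0.1$. ∎

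*Proof of Corollary 2.* Take $B=C\log K$, with $C$ large enough that $K$-accuracy excludes alternative (b). ∎

*Proof of Theorem 3.2.* Put $\epsilon=Kd/n\ge\tau$. Accuracy and (10) give $0.9\le C/d+CKe^{-\Lambda^2/128}$. Therefore $\Lambda\le C\sqrt{\log K}$.

Fix $\beta^*\in\mathbb RA$. Use Lemma B.1 with $b=\Delta^\circ$, $r=\epsilon$, $\sigma=2\epsilon$ and $t=-2\epsilon s$, where $s=C'\sqrt{\log K}$. By (4), the failure probability is at most $C/d+CKe^{-s^2/2}\le0.05$ for large $C'$. So with probability at least $0.85-5/n\ge0.8$, Lemma B.2, (6) and (7) give

$$3\epsilon+\epsilon(\Lambda+2)\ge-2\epsilon s+\tfrac12\epsilon\sqrt d\,\|q\|_2.$$

Thus $\|q\|_2^2\le C\log K/d$, and (5) applies. ∎

*Proof of Corollary 1.* Here $d\asymp k\log(ep/k)$, which gives the second inequality. Given $Z$, the vector $y$ has a density. So almost surely no $j+2$ responses are fitted exactly by an intercept and $j$ columns of $Z$, for any of the finitely many choices of rows and columns. This gives the first inequality. ∎

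*Proof of Theorem 4.5.* Put $\epsilon=\tau/f(a^*)$. The distribution function $F_\xi$ is log-concave, so the tangent to $\log F_\xi$ at $a^*$ gives $F_\xi(a^*+s)\le\tau e^{s/\epsilon}$ for all $s$. Therefore

$$E(a^*+s-\xi_1)_+^2=\int_0^\infty2rF_\xi(a^*+s-r)\,dr\le2\tau\epsilon^2e^{s/\epsilon}.$$

The expectation in (9) is thus at most $2\tau\epsilon^2Ee^{3+2|G|}$. By (8) and (9),

$$P(\mathrm{err}\le\epsilon)\le C(1+n\tau)\log(en/d)/d\le0.1.\qquad∎$$

### B.4 Proofs of Propositions 4.1 and 4.3

*Proof of Proposition 4.1.* Let $g_\tau$ be the standard normal $\tau$th quantile, so that $E\rho_\tau(G-g_\tau)=\gamma_\tau$. Compare $\hat\theta$ with the point $(g_\tau\|\beta^*\|_2,0)$. Since $\rho_\tau$ is nonnegative and subadditive,

$$\lambda_0E\|\hat\beta\|_1\le\gamma_\tau\|\beta^*\|_2+\tau/2.$$

Projecting on the direction of $\beta^*$ gives $\|\hat\beta-\beta^*\|_2\ge\|\beta^*\|_2-\|\hat\beta\|_1/\sqrt k$. Combine the two inequalities. ∎

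*Proof of Proposition 4.3.* Let $\epsilon=\log J/(10n)$, and draw $\beta^*$ uniformly from the $J$ points scaled by $\epsilon$. As a reference law, let $y$ be independent of $z$ with density

$$(1+2\epsilon)^{-1}\exp\big(-\operatorname{dist}(y,[0,1])/\epsilon\big).$$

For every real $s$ we have $E\operatorname{dist}(\xi+s,[0,1])\le s^2/2$. So the Kullback–Leibler divergence of one observation from the reference law is at most $\log(1+2\epsilon)+\epsilon/2\le5\epsilon/2$. The mutual information between $\beta^*$ and the sample is therefore at most $(\log J)/4$. By Fano's inequality, every rule misidentifies $\beta^*$ with probability at least $1/2$. An estimate within distance less than $\epsilon/4$ would identify it. ∎

## C Proofs of the Upper Bounds

The estimator with a norm penalty is scale equivariant, so we take $\underline f=1$. Realize $y_i=Q(U_i\mid z_i)$, with uniform $U_i$ independent of the design. By (S), $\omega_i=y_i-\langle x_i,\theta^*\rangle$ lies between $0$ and $U_i-\tau$.

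For $\delta=(\delta_0,\Delta)$, put

$$D=\langle x,\delta\rangle,\qquad R_+(\delta)=\Psi|\delta_0|+R(\Delta),\qquad\mathcal E(\delta)=\mathcal L(\theta^*+\delta)-\mathcal L(\theta^*).$$

Expectations of $D$ are over a fresh $x$. Since $ED^2=\|\delta\|_2^2$ and $ED^4\le C\|\delta\|_2^4$, Hölder's inequality gives $E|D|\ge c_0\|\delta\|_2$ for some $c_0\in(0,1]$ depending only on $L$.

**Lemma C.1** *There is $C_0\ge1$ such that each statement below holds with probability at least $1-Ce^{-c\zeta^2}$, simultaneously for all $\delta$.*

*(a) If $\zeta^2/n\le\eta\le\tau$, then*

$$\mathcal E(\delta)\ge\tfrac12\eta E|D|-4\eta^2-C_0\sqrt{\tau/n}\,WR_+(\delta).$$

*(b) If $M\ge2$ and $\max(\zeta^2,Mn\tau/2)\le m\le n/4$, then*

$$\mathcal E(\delta)/\tau\ge E(MD_+-D)-\frac{8Mm}n-\frac{C_0MW}{\sqrt m}R_+(\delta).$$

*Proof.* With $D_i=\langle x_i,\delta\rangle$, the $i$th summand of $n\mathcal E(\delta)$ is

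$$-\tau D_i+(D_i-\omega_i)_+-(-\omega_i)_+. \tag{12}$$

We bound it below using positively homogeneous functions $f_i$ that depend only on $U$. Given $U$, apply (3) to $T=[-\phi,\phi]\times\Omega_R$. By homogeneity and $\Psi\ge1/\phi$, with probability at least $1-2e^{-\zeta^2}$,

$$\sum_if_i(D_i)\ge\sum_iEf_i(D)-C\|\kappa\|_2WR_+(\delta)\quad\text{for all }\delta. \tag{13}$$

(a) Let $I=\{i:|U_i-\tau|\le\eta\}$ and $I_-=\{i:U_i<\tau-\eta\}$. By Bernstein's inequality, with probability at least $1-Ce^{-c\zeta^2}$,

$$n\eta\le|I|\le4n\eta,\qquad\big||I_-|+\tfrac12|I|-n\tau\big|\le\zeta\sqrt{n\tau}\le n\tau.$$

Set $f_i(s)=(1-\tau)s$ on $I_-$, $f_i(s)=s_+-\tau s$ on $I$, and $f_i(s)=-\tau s$ elsewhere. Then (12) is at least $f_i(D_i)-\eta\mathbf 1_{i\in I}$. Also $\|\kappa\|_2^2\le|I_-|+|I|+n\tau^2\le5n\tau$, and

$$\sum_iEf_i(D)=\tfrac12|I|\,E|D|+\big(|I_-|+\tfrac12|I|-n\tau\big)\delta_0.$$

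The claim follows from (13) and $\zeta\le W\Psi$.

(b) Let $I=\{i:U_i\le4m/n\}$. With probability at least $1-2e^{-cm}$ we have $2m\le|I|\le8m$. Then $\mu=Mn\tau/|I|\le1$. Set

$$f_i(s)=-\tau s+\mu s_+\mathbf 1_{i\in I}.$$

Off $I$ we have $\omega_i\ge0$, so (12) is at least $f_i(D_i)$. On $I$ we have $-\tau\le\omega_i\le4m/n$, so (12) is at least $f_i(D_i)-4\mu m/n-\tau$. These losses sum to at most $4M\tau m+8\tau m\le8M\tau m$. Finally,

$$\sum_iEf_i(D)=n\tau E(MD_+-D),\qquad\|\kappa\|_2\le\tau\sqrt n+\mu\sqrt{|I|}\le\frac{Mn\tau}{\sqrt m}.$$

Apply (13) and divide by $n\tau$. ∎

*Proof of Theorem 4.2.* Set $C_2=8C_0$ and $C_1=(8C_2/c_0)^2$, and let $\delta=\hat\theta-\theta^*$. For every $\Delta$,

$$R(\beta^*+\Delta)-R(\beta^*)\ge\tfrac12R(\Delta)-\tfrac32\Psi(\beta^*)\|\Delta\|_2.$$

Outside the error set this follows from its definition. Inside, it follows from the triangle inequality and compatibility. Optimality of $\hat\theta$ therefore gives

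$$\mathcal E(\delta)+\tfrac12\lambda R(\Delta)\le\tfrac32\lambda\Psi(\beta^*)\|\Delta\|_2. \tag{14}$$

(i) If $n\tau>C_1\bar\nu$, use Lemma C.1(a) with $\eta=\sqrt{C_1\tau\bar\nu/n}$, and put $(\alpha_1,\alpha_2)=(\eta/2,\,4\eta^2)$. Otherwise use Lemma C.1(b) with $M=2$ and $m=C_1\bar\nu$, and put $(\alpha_1,\alpha_2)=(\tau,\,16\tau m/n)$. In both cases (2) gives

$$\mathcal E(\delta)\ge c_0\alpha_1\|\delta\|_2-\alpha_2-\tfrac14\lambda R_+(\delta),\qquad\lambda\Psi\le\tfrac14c_0\alpha_1.$$

Together with (14), this yields

$$\tfrac12c_0\alpha_1\|\delta\|_2+\tfrac14\lambda R(\Delta)\le\alpha_2. \tag{15}$$

So $\|\delta\|_2\le16\eta/c_0$ in the first case and $\|\delta\|_2\le32m/(c_0n)$ in the second.

(ii) Put $M=1/P(G>\sqrt B)$, so that $2\le M\le e^{CB}$, and put $m=M^2C_1\bar\nu/4$. The hypotheses of Lemma C.1(b) hold, and its last term equals $\lambda R_+(\delta)/(4\tau)$.

Here $D$ has the law of $\delta_0+\|\Delta\|_2G$. The bound $MD_+-D\ge|D|$, and the bound $D_+\ge D\mathbf 1_{G>\sqrt B}$, give

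$$E(MD_+-D)\ge\max\big(|\delta_0|,\ \sqrt B\|\Delta\|_2\big).$$

Since $\lambda\Psi/\tau\le1/8$, inequality (14) implies

$$\tfrac12\big(|\delta_0|+\sqrt B\|\Delta\|_2\big)\le\frac{8Mm}n+\tfrac1{32}|\delta_0|+\tfrac3{16}\sqrt B\|\Delta\|_2.$$

Hence $\|\delta\|_2\le32Mm/n\le e^{CB}\bar\nu/n$.

(iii) By (15), there is $\epsilon=C\bar\nu/n\ge\tau$ such that $\delta$ belongs to

$$T=\{\delta:\|\delta\|_2\le\epsilon,\ R(\Delta)\le\Psi\epsilon\}.$$

This set satisfies $w(T)+\zeta\epsilon\le3\epsilon\sqrt{\bar\nu}$. By Markov's inequality, with probability at least $0.99$,

$$|\{i:\xi_i\le2\epsilon\}|\le Cn\epsilon,\qquad S:=\sum_{\xi_i>2\epsilon}\xi_i^{-2}\le Cn/\epsilon.$$

For $\xi_i>2\epsilon$, set $f_i(s)=(4s/\xi_i-1)_+$. This function is $(4/\xi_i)$-Lipschitz and at most $4s^2/\xi_i^2$. If such a sample is interpolated, then $D_i=\xi_i-\tau\ge\xi_i/2$, so $f_i(D_i)\ge1$. Applying (3) given $\xi$,

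$$\hat\nu\le Cn\epsilon+4\epsilon^2S+C\epsilon\sqrt{S\bar\nu}\le C\bar\nu.\qquad∎$$

*Proof of Corollary 3.* With $\Psi=6\sqrt{k/B}$ we have $\bar\nu\asymp d/B$. The hypotheses therefore give $n\tau\le C_1\bar\nu$ and the sample size conditions of Theorem 4.2. Slopes of size at most $k/B$ have $\Psi(\beta^*)\le\Psi$, so parts (i) and (iii) apply. Slopes of size at most $k$ have $\Psi(\beta^*)\le\sqrt B\,\Psi$, so part (ii) applies. ∎
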